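\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}

\begin{document}

\title{A Short Derivation of the Correlation Coefficient of the Ages of
Information in the Two-Source Preemptive M/M/1/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the age of information (AoI) when independent Poisson
sources share one bufferless exponential server and every arrival pushes out
the packet in service. For two sources, Jiang, Tokuyama, Wada, and Yajima found
the \emph{correlation coefficient} of the stationary AoIs in closed form. We
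give a short elementary proof of their formula for all positive arrival and
service rates. Reading the packets backward from the observation time yields a
one-step linear recursion for the AoIs. After centering, a single
multiplication gives both the variances and the covariance. The proof needs no
transforms, ergodic theory, Palm calculus, or stochastic hybrid systems.
\end{abstract}

\begin{IEEEkeywords}
Age of information, multiple sources, preemption, correlation coefficient,
first-step analysis.
\end{IEEEkeywords}

\section{Introduction}

Monitoring systems often send the readings of several sensors through a common
server. Some readings are delayed and others are lost, so each monitor shows
its source as it was some time ago. The age of information (AoI)
\cite{KYG12} measures this lag: it is the current time minus the generation
time of the reading on display. Since the sources compete for the server,
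their AoIs are dependent.

A basic model of this competition is the multi-source M/M/1/1 queue with
preemption, whose mean AoI was obtained by Yates and Kaul \cite{YK19}. Jiang,
Tokuyama, Wada, and Yajima \cite[Theorem~2]{JTWY20} determined the correlation
coefficient of the stationary AoIs for two sources. We know of three
derivations of this formula. The one in \cite{JTWY20} obtains the variances
from the Laplace--Stieltjes transform (LST) of each AoI, using a general
formula of Inoue et al.\ \cite{IMTT19}. A separate argument finds the law of
the time between updates and the joint moments of the AoIs at update epochs,
and converts them into a time average by the ergodic and renewal theorems.
Jiang and Miyoshi \cite{JM22} allowed general service times and computed the
joint LST of the AoIs by Palm calculus. Abd-Elmagid and Dhillon \cite{AD23}
developed a theory of joint moments for stochastic hybrid systems and recovered
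the formula from a joint moment generating function.

The contribution of this paper is a proof that needs none of this machinery.
We look backward from a fixed time and count arrivals rather than updates. The
observation time then acts on the newest packet exactly as the next arrival
acts on each older packet. Hence the stationary AoIs are stopped sums of one
independent and identically distributed (i.i.d.) sequence, and there is no
passage from update epochs to time averages. Apart from the basic description
of a Poisson process, the proof consists of two exponential integrals, one
recursion, and the expansion of one product.

The ingredients have precedents. Random sums of interarrival times appear in
the single-source analyses of Soysal and Ulukus \cite{SU19} and of Kesidis,
Konstantopoulos, and Zazanis \cite{KKZ19}, and also in \cite{JM22}. For
single-source memoryless networks, Nasser, Issa, and Abou-Faycal \cite{NIA22}
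and Maranzatto and Michelen \cite{MM24} described the law of the AoI directly,
the latter as a first passage time in the reversed network. Maranzatto and
Ulukus \cite{MU25} then reproved moment identities for such networks by
conditioning on the first step. Our centering is the device behind Wald's
second-moment identity for stopped sums \cite{CRT65}. No result of these
papers is used in our proof.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:each} derives the
recursion, and Section~\ref{sec:corr} deduces the correlation coefficient.
Section~\ref{sec:num} lists some numerical values, and
Section~\ref{sec:conc} closes the paper.

\section{System Model}\label{sec:model}

The model is that of \cite{JTWY20}. Let $\bbK:=\{1,\dots,K\}$ with $K\ge2$.
The sources $k\in\bbK$ generate packets according to independent Poisson
processes on $\bbR$ with rates $\lambda_k>0$, and we put
$\lambda:=\sum_{k\in\bbK}\lambda_k$. Service times are i.i.d.\ exponential
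with rate $\mu>0$ and are independent of the arrivals. Each packet enters
service as soon as it is generated. A packet still in service at that moment
is discarded, whatever its source.\footnote{The displayed expression for
$A_k(t)$ in \cite[Section~III]{JTWY20} refers only to the next arrival from the
same source. The model description and the proofs there let every arrival
preempt, as we do.}

The AoI $A_k(t)$ is $t$ minus the arrival time of the latest packet of source
$k$ whose service was completed before $t$. The input is stationary, so the
joint law of $(A_k(t))_{k\in\bbK}$ does not depend on $t$. We therefore take
$A_k:=A_k(0)$ as the stationary AoIs.

Number the packets that arrive before time $0$ as $1,2,\dots$, \emph{from the
newest to the oldest}. Let packet $n$ have arrival time $-(U_1+\dots+U_n)$,
source $C_n$, and service time $S_n$. The merged arrivals, read backward from
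$0$, form a Poisson process of rate $\lambda$ with independent source labels
(see, e.g., \cite{King93}). That is, the triples $(U_n,C_n,S_n)$, $n\ge1$, are
i.i.d.\ and have independent components, $U_n$ is exponential with rate
$\lambda$, and $\PP(C_n=k)=\lambda_k/\lambda$.

\section{AoI for each source}\label{sec:each}

This section expresses the AoIs in terms of these triples. For $k\in\bbK$ and
$n\ge1$, let
\[
I_{k,n}:=\mathbf{1}\{C_n=k,\ S_n<U_n\}.
\]
We write $U:=U_1$, $I_k:=I_{k,1}$, $p_k:=\EE[I_k]$, and $m_k:=\EE[A_k]$.

\begin{lem}\label{lem:one}
For $k\in\bbK$,
\[
p_k=\frac{\lambda_k\mu}{\lambda(\lambda+\mu)},\qquad
\EE[UI_k]=p_k\left(\frac1\lambda+\frac1{\lambda+\mu}\right).
\]
\end{lem}

\begin{IEEEproof}
For $r=0,1$, conditioning on $U$ gives
\begin{align*}
\EE[U^rI_k]
&=\lambda_k\int_0^\infty u^r\re^{-\lambda u}(1-\re^{-\mu u})\,\rd u\\
&=\lambda_k\left(\frac1{\lambda^{r+1}}-\frac1{(\lambda+\mu)^{r+1}}\right).
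\end{align*}
The case $r=0$ is the first formula. For $r=1$, factor the difference of
squares.
\end{IEEEproof}

\begin{lem}\label{lem:rec}
Each $A_k$ has a finite second moment, and
\begin{equation}\label{eq:rec}
A_k=U+(1-I_k)A_k',\qquad k\in\bbK,
\end{equation}
where the vector $(A_k')_{k\in\bbK}$ has the same law as $(A_k)_{k\in\bbK}$
and is independent of $(U_1,C_1,S_1)$. In particular,
\begin{equation}\label{eq:mean}
m_k=\frac1{\lambda p_k}=\frac{\lambda+\mu}{\lambda_k\mu}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Packet $n$ has exactly $U_n$ time units before packet $n-1$ arrives (if
$n\ge2$) or time $0$ is reached (if $n=1$). In both cases, its service is
completed before time $0$ if and only if $S_n<U_n$. Thus $A_k$ is the sum of
the $U_n$ up to and including the first $n$ with $I_{k,n}=1$, which exists
almost surely because $p_k>0$. Equivalently,
\begin{equation}\label{eq:series}
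A_k=\sum_{n\ge1}U_n\prod_{i=1}^{n-1}(1-I_{k,i}).
\end{equation}
By independence, the $n$th term has $L^2$ norm $\|U\|_2(1-p_k)^{(n-1)/2}$.
These norms are summable, so $\EE[A_k^2]<\infty$.

Let $A_k'$ be the same series formed from the triples $(U_n,C_n,S_n)$ with
$n\ge2$. Splitting off the first term of \eqref{eq:series} gives
\eqref{eq:rec}. The assertions on $(A_k')_{k\in\bbK}$ hold because the triples
are i.i.d. Taking expectations in \eqref{eq:rec} gives
$m_k=1/\lambda+(1-p_k)m_k$, and hence \eqref{eq:mean}.
\end{IEEEproof}

\section{Correlation Coefficient}\label{sec:corr}

We now prove the main theorem of \cite{JTWY20}, which is formula
\eqref{eq:rho} below. The calculation is the same for any number of sources.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:model}, for distinct $j,k\in\bbK$,
\begin{align}
\Cov[A_j,A_k]&=-\frac{2}{(\lambda_j+\lambda_k)\mu},\label{eq:cov}\\
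\VV[A_k]&=\frac{\lambda^2+2(\lambda-\lambda_k)\mu+\mu^2}{(\lambda_k\mu)^2}.
\label{eq:var}
\end{align}
In particular, when $K=2$, the correlation coefficient of $A_1$ and $A_2$ is
\begin{equation}\label{eq:rho}
\rho=\frac{-2\lambda_1\lambda_2\mu}
{\lambda\sqrt{(\lambda^2+2\lambda_1\mu+\mu^2)(\lambda^2+2\lambda_2\mu+\mu^2)}}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $j,k\in\bbK$, possibly equal, and put $c_{jk}:=\Cov[A_j,A_k]$. Subtracting
$m_k$ from \eqref{eq:rec} gives
\[
A_k-m_k=(U-m_kI_k)+(1-I_k)(A_k'-m_k).
\]
Multiply this by the same identity for $j$ and take expectations. The two
cross terms vanish, since $A_j'-m_j$ and $A_k'-m_k$ have mean zero and are
independent of $(U,I_j,I_k)$. Hence
\begin{align*}
c_{jk}={}&\EE[(U-m_jI_j)(U-m_kI_k)]\\
&+\EE[(1-I_j)(1-I_k)]\,c_{jk}.
\end{align*}
Here $\EE[U^2]=2/\lambda^2$, while Lemma~\ref{lem:one} and \eqref{eq:mean} give
\[
m_j\EE[UI_j]=m_k\EE[UI_k]=\frac1{\lambda^2}+\frac1{\lambda(\lambda+\mu)}.
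\]
Therefore
\begin{equation}\label{eq:key}
\EE[I_j+I_k-I_jI_k]\,c_{jk}
=m_jm_k\EE[I_jI_k]-\frac{2}{\lambda(\lambda+\mu)}.
\end{equation}

If $j\ne k$, then $I_jI_k=0$, because a packet has only one source. Dividing
\eqref{eq:key} by $p_j+p_k$ gives \eqref{eq:cov}. If $j=k$, then $I_jI_k=I_k$.
Dividing by $p_k$ gives $c_{kk}=m_k^2-2/(\lambda_k\mu)$, which is
\eqref{eq:var}. For $K=2$ we have $\lambda_1+\lambda_2=\lambda$, so
$\rho=c_{12}/\sqrt{c_{11}c_{22}}$ is \eqref{eq:rho}.
\end{IEEEproof}

This completes the proof of the main result. Its consequences below are stated
without proof in \cite[Corollary~2]{JTWY20}.\footnote{The condition in (iii) is
misprinted there as $\lambda_1/2=\lambda_2/2=\mu$. The minimizer
$(\lambda_1,\lambda_2,\mu)=(2,2,4)$ reported in \cite[Section~V]{JTWY20} agrees
with the condition given here.}

\begin{coro}\label{cor:prop}
Let $K=2$.
\begin{itemize}
\item[(i)] We always have $\rho<0$.
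\item[(ii)] If one of $\lambda_1,\lambda_2,\mu$ tends to infinity and the other
two are fixed, then $\rho\to0$.
\item[(iii)] We have $\rho\ge-1/6$, with equality if and only if
$\lambda_1=\lambda_2=\mu/2$.
\end{itemize}
\end{coro}

\begin{IEEEproof}
Part (i) is read off from \eqref{eq:rho}. Let $D$ be the denominator in
\eqref{eq:rho}. From $D\ge\lambda(\lambda^2+\mu^2)$ and
$\lambda^2\ge4\lambda_1\lambda_2$ we get
$2|\rho|\le\lambda\mu/(\lambda^2+\mu^2)$, which implies (ii). Using first
$\lambda^2+\mu^2\ge2\lambda\mu$ and then $\lambda^2\ge4\lambda_1\lambda_2$, we
get
\begin{align*}
D^2&\ge4\mu^2\lambda^2(\lambda+\lambda_1)(\lambda+\lambda_2)\\
&=4\mu^2\lambda^2(2\lambda^2+\lambda_1\lambda_2)
\ge(12\lambda_1\lambda_2\mu)^2.
\end{align*}
Equality holds throughout exactly when $\lambda=\mu$ and
$\lambda_1=\lambda_2$. This proves (iii).
\end{IEEEproof}

\begin{rem}\label{rem:general}
The service time distribution enters only through Lemma~\ref{lem:one}, so the
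proof also covers the M/G/1/1 model of \cite{JM22}. There, given the arrivals
and their sources, the service times are independent, and those of source $k$
have an arbitrary law on $[0,\infty)$ with LST $L_k$. Put
$\nu_k:=\lambda_kL_k(\lambda)$ and $\sigma_k:=-L_k'(\lambda)/L_k(\lambda)$.
Since $\PP(U>s)=\re^{-\lambda s}$ and $\EE[U\mid U>s]=s+1/\lambda$, the
formulas of Lemma~\ref{lem:one} become $p_k=\nu_k/\lambda$ and
$\EE[UI_k]=p_k(1/\lambda+\sigma_k)$. Then $m_k=1/\nu_k$, and the term
subtracted in \eqref{eq:key} becomes $(\sigma_j+\sigma_k)/\lambda$. Thus, for
$j\ne k$,
\[
\Cov[A_j,A_k]=-\frac{\sigma_j+\sigma_k}{\nu_j+\nu_k},\qquad
\VV[A_k]=\frac{1-2\nu_k\sigma_k}{\nu_k^2}.
\]
These moments can also be extracted from the joint LST in
\cite[Theorem~2]{JM22}.
\end{rem}

\section{Numerical Results}\label{sec:num}

For illustration, Table~\ref{tab:rho} evaluates \eqref{eq:rho} with
$\lambda_2=2$, the value used in \cite{JTWY20}. In line with
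Corollary~\ref{cor:prop}, every entry is negative, and the extreme value $-1/6$
occurs at $\lambda_1=2$ and $\mu=4$.

\begin{table}[!ht]
\centering
\caption{Values of $\rho$ for $\lambda_2=2$, rounded to three decimals.}
\label{tab:rho}
\begin{tabular}{c|cccc}
 & $\lambda_1=1$ & $\lambda_1=2$ & $\lambda_1=4$ & $\lambda_1=16$\\ \hline
$\mu=1$  & $-0.103$ & $-0.095$ & $-0.062$ & $-0.010$\\
$\mu=4$  & $-0.145$ & $-0.167$ & $-0.141$ & $-0.035$\\
$\mu=16$ & $-0.068$ & $-0.095$ & $-0.110$ & $-0.068$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We have derived the correlation formula of \cite{JTWY20} for the two-source
preemptive M/M/1/1 queue from the recursion \eqref{eq:rec}. The variances and
the covariance are the diagonal and off-diagonal cases of the single identity
\eqref{eq:key}.

The argument rests on two features of the model. Poisson arrivals give the gap
$U_1$ the same law as the other gaps, and unconditional preemption makes the
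fate of a packet depend only on its own triple. It would be interesting to find
equally short derivations for non-preemptive and source-aware servers, which
lack the second feature.

\end{document}
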